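\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\operatorname{Val}}

\title{The number of states in time-homogeneous Markov approximations of differential games with minimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states a continuous-time Markov game with one-side stopping needs in order to approximate, within $\eps$, an autonomous differential game with minimal cost in $\R^n$. The Markov game is time-homogeneous, has no running cost, and samples the cost function at points attached to its states. One game must serve all $1$-Lipschitz costs, all initial times and all initial positions in the unit cube. We prove that $O(\eps^{-n-1})$ states suffice for every bounded Lipschitz dynamics, whereas the known estimates for lattice games give $O(\eps^{-2n})$. The construction uses nonlocal jumps and very large finite control sets. The exponent $n+1$ is optimal, already for a uniform motion, whatever the rates and the control sets are. This follows from an estimate of the time derivative of the value that does not involve the rates and grows as the square root of the number of states.

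\medskip\noindent\textbf{MSC:} 91A23, 91A25, 49N70, 60G40, 60J27.
\end{abstract}

\section{Introduction}
The outcome of a differential game with minimal cost is the least value that a given function takes along the trajectory~\cite{Barron,Subbotin}. Such a game can be approximated by continuous-time Markov games in which both players control the rates and the minimizing player may also stop~\cite{Averboukh2021}. With this application in view, Averboukh~\cite{Averboukh2022} characterized the value of a finite state Markov game with one-side stopping by the Zachrisson equation~\cite{Zachrisson} with unilateral constraints. The extension to countable state spaces and unbounded rates is given in~\cite{GuoZheng}. The Zachrisson equation has one unknown function per state. Thus, it is natural to ask how many states a prescribed accuracy requires.

We consider the system
\begin{equation}\label{eq:system}
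\dot Y(t)=f(Y(t),a(t),b(t)),\qquad Y(t_0)=y\in\R^n,\quad a(t)\in A,\ b(t)\in B.
\end{equation}
The first player chooses $a$ in order to minimize
\[\min_{t\in[t_0,T]}\sigma(Y(t)),\]
and the second player chooses $b$ with the opposite aim. The approximating Markov game has $d$ states, located at some points $y_1,\ldots,y_d\in\R^n$. Its rates, like the function $f$, do not depend on time. If the first player stops it in a state $i$, the payoff is $\sigma(y_i)$. As is usual for a numerical scheme, the Markov game is chosen once for the given dynamics. It has to reproduce the value within $\eps$ for every $1$-Lipschitz function $\sigma$, every $t_0\in[0,T]$ and every $y\in[0,1]^n$.

The constructions of~\cite{Averboukh2016,Averboukh2021} place the states on a lattice, as in the Markov chain approximation method~\cite{KushnerDupuis}. For a lattice with step $h$, the error estimate has the order $\sqrt h$, which is the classical one for monotone schemes~\cite{CrandallLions}. This amounts to $O(\eps^{-2n})$ states in a bounded domain. The order $\sqrt h$ is known to be sharp for monotone difference schemes for conservation laws on uniform grids~\cite{TangTeng}. Results of that type do not cover games with arbitrarily located states and arbitrary rates, and we are not aware of earlier work on the least number of states of such games.

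In this paper, we show that the optimal exponent is $n+1$. For every bounded Lipschitz dynamics, $O(\eps^{-n-1})$ states are sufficient. This order is also necessary as soon as, on some open part of the cube, the motion is uncontrolled and has nonzero velocity. Hence, the number $\eps^{-2n}$ is optimal only for $n=1$.

The lower bound rests on a property of all time-homogeneous games with one-side stopping and no running cost. If the stopping payoff does not depend on time and takes values in $[0,1]$, then
\begin{equation}\label{eq:intro_speed}
\Bigl|\frac{\partial}{\partial t}\Val(t,i)\Bigr|\le\frac{2\sqrt d}{T-t}.
\end{equation}
The Lipschitz constant found in~\cite{Averboukh2022} grows with the rates. So do the dimension-free bounds that come from the theory of averaged nonexpansive maps (see~\cite{BravoCominetti} and the references there). The closest rate-free results known to us concern the absorption time of an uncontrolled chain with $k$ transient states. Its coefficient of variation is at least $k^{-1/2}$ by the theorem of Aldous and Shepp~\cite{AldousShepp}, and its density at a point $t$ is at most $k/t$ by the steepest increase property~\cite{He,Yao}. Inequality~\eqref{eq:intro_speed} shows that two players, though they know the current time, cannot make the value steeper than an Erlang chain does, up to a constant factor.

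For the upper bound, we measure time by Erlang chains, a device familiar from~\cite{Carr}. A chain of precision $\eps$ has about $\eps^{-2}$ states, so attaching one to each node of an $\eps$-grid would cost $\eps^{-n-2}$ states. We save one power by observing that a trajectory which stays in a small cell is insensitive to small relative errors in time. Therefore, precise clocks are needed only on the walls of large cells. The resulting game has nonlocal jumps and very large finite control sets, and its transitions are defined through nearly optimal strategies of the differential game. The construction determines the optimal size of the state space; it is not offered as a numerical algorithm.

Section~\ref{sect:prelim} collects the basic facts on both games, and Section~\ref{sect:main} contains the statements of the results. In Section~\ref{sect:two}, we compare differential games with different costs and horizons. The approximating Markov game is built in Section~\ref{sect:construction}. Inequality~\eqref{eq:intro_speed} and the lower bounds are derived in Section~\ref{sect:lower}.

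\section{Preliminaries}\label{sect:prelim}
Inequalities between vectors are understood coordinatewise, and $c^+\triangleq\max\{c,0\}$.

By a \emph{Markov game} we mean a finite set $\mathcal S$ of $d$ states, compact metric spaces $U$, $V$ and a Kolmogorov matrix $Q(u,v)$ that depends continuously on $(u,v)\in U\times V$ and satisfies the Isaacs condition
\begin{equation}\label{eq:Isaacs}
H_i(x)\triangleq\min_{u\in U}\max_{v\in V}\sum_{j\in\mathcal S}Q_{i,j}(u,v)x_j=\max_{v\in V}\min_{u\in U}\sum_{j\in\mathcal S}Q_{i,j}(u,v)x_j
\end{equation}
for all $i\in\mathcal S$, $x\in\R^d$. The function $H_i$ is Lipschitz continuous and nondecreasing in $x_j$ for $j\ne i$. It vanishes at zero and does not change when a constant is added to all coordinates of $x$.

Let $g\in\R^d$, and let the chain $X$ start at time $t_0$ from a state $i$. The first player chooses $u$ and a stopping time $\tau\in[t_0,T]$ to minimize $\E g_{X(\tau)}$, while the second player chooses $v$ to maximize it. We denote the value of this game, in the sense of~\cite{Averboukh2022}, by $\Val^g(t_0,i)$. In our setting, the verification theorem of~\cite{Averboukh2022} reads as follows. Assume that $\varphi:[0,T]\to\R^d$ is absolutely continuous, $\varphi(T)=g$, $\varphi(t)\le g$, and, at the points of differentiability,
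\begin{equation}\label{eq:Zachrisson}
\dot\varphi_i(t)\ge-H_i(\varphi(t)),\quad\text{with equality if }\varphi_i(t)<g_i.
\end{equation}
Then $\Val^g(t,i)=\varphi_i(t)$.

We will repeatedly use the \emph{comparison principle} for quasimonotone systems~\cite{Walter}. Let $G(s,x)$ be Lipschitz continuous in $x$ uniformly in $s$, and let $G_i$ be nondecreasing in $x_j$ for $j\ne i$. If locally Lipschitz functions $\xi,\zeta$ satisfy $\dot\xi\le G(s,\xi)$ and $\dot\zeta\ge G(s,\zeta)$ a.e., and $\xi(0)\le\zeta(0)$, then $\xi(s)\le\zeta(s)$ for $s\ge0$. This follows from Gronwall's inequality applied to $\max_i(\xi_i-\zeta_i)^+$.

It is convenient to work with the remaining time $\theta=T-t_0$. The next lemma replaces the constraints by a truncation of the Hamiltonian, as is done for differential games in~\cite{Mitchell}.

\begin{lemma}\label{lm:ode}
Let $x:[0,\infty)\to\R^d$ solve the problem
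\begin{equation}\label{eq:ode}
\dot x_i=\min\{0,H_i(x)\},\quad i\in\mathcal S,\qquad x(0)=g.
\end{equation}
Then $\Val^g(t_0,i)=x_i(T-t_0)$. If $\tilde x$ solves the same system with any initial vector, then the function $s\mapsto\max_i(x_i(s)-\tilde x_i(s))$ is nonincreasing.
\end{lemma}
\begin{proof}
The coordinates of $x$ are continuously differentiable and nonincreasing. Thus, to verify~\eqref{eq:Zachrisson} for $\varphi(t)=x(T-t)$, it suffices to show that $H_i(x(\theta))>0$ implies $x_i(\theta)=g_i$. Let $s\ge0$ be the least number such that $H_i(x(\cdot))>0$ on $(s,\theta]$. On $[s,\theta]$, the coordinate $x_i$ is constant and the other coordinates do not increase. Hence $H_i(x(s))\ge H_i(x(\theta))>0$. By continuity, $s=0$, and so $x_i(\theta)=g_i$.

The second statement follows from the comparison principle, because a solution remains a solution after a constant is added to all its coordinates.
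\end{proof}

Now we turn to the differential game. Since system~\eqref{eq:system} is autonomous, we start it at time $0$. Controls are measurable functions on $[0,\infty)$. Following~\cite{ElliottKalton}, a strategy of the first player is a nonanticipating map $\alpha$ that assigns a control $\alpha[b]$ to each control $b$ of the second player. Let $\Sigma$ be the set of $1$-Lipschitz functions on $\R^n$. For $\sigma\in\Sigma$ and $\theta\ge0$, put
\[W^\sigma(\theta,y)\triangleq\inf_\alpha\sup_b\min_{s\in[0,\theta]}\sigma(Y(s)),\]
where $Y$ is the trajectory generated by $\alpha[b]$ and $b$ with $Y(0)=y$. If $f$ satisfies the Isaacs condition, then $W^\sigma(T-t_0,y)$ is the value of the game described in the Introduction. Our proofs do not need this condition.

\section{Main results}\label{sect:main}
The dynamics is subject to the following conditions:
\begin{enumerate}[label=(H\arabic*)]
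\item the sets $A$ and $B$ are compact metric spaces, and $f$ is continuous;
\item $|f|\le M$, and $f$ is Lipschitz continuous in $y$ with a constant $L$.
\end{enumerate}
The definition of $W^\sigma$ then gives, for $\sigma\in\Sigma$ and $\theta\le\theta'$,
\begin{equation}\label{eq:W_Lip}
\begin{gathered}
W^\sigma(0,y)=\sigma(y),\qquad 0\le W^\sigma(\theta,y)-W^\sigma(\theta',y)\le M(\theta'-\theta),\\
|W^\sigma(\theta,y)-W^\sigma(\theta,y')|\le e^{L\theta}|y-y'|.
\end{gathered}
\end{equation}
We fix $T>0$ and denote $\mathcal K\triangleq[0,1]^n$.

\begin{definition}\label{def:approx}
An \emph{$\eps$-approximation} of the differential game consists of a Markov game, points $y_i\in\R^n$, $i\in\mathcal S$, and a map $\iota:\mathcal K\to\mathcal S$ with the following property. For every $\sigma\in\Sigma$ and the vector $g$ with $g_i=\sigma(y_i)$,
\[|\Val^g(t_0,\iota(y))-W^\sigma(T-t_0,y)|\le\eps,\qquad t_0\in[0,T],\ y\in\mathcal K.\]
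The least number of states of an $\eps$-approximation is denoted by $N(\eps)$.
\end{definition}

The points $y_i$ need not be distinct, and accuracy is required only when the game starts from the states $\iota(y)$. There are no restrictions on the size of the rates, the length of the jumps or the size of the control sets.

\begin{theorem}\label{th:upper}
There exists a constant $C$, depending only on $n$, $M$, $L$ and $T$, such that
\[N(\eps)\le C\eps^{-n-1},\qquad \eps\in(0,1].\]
This bound is achieved by Markov games with finite control sets and with rates not exceeding $C\eps^{-2}$.
\end{theorem}

\begin{theorem}\label{th:lower}
In each of the following cases, there exists $c>0$ such that the stated inequality holds for all sufficiently small $\eps$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If, on some nonempty open subset of $\mathcal K$, the function $f$ does not depend on the controls and does not vanish, then $N(\eps)\ge c\eps^{-n-1}$.
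\item If $W^\sigma(\cdot,y)$ is not constant on $[0,T]$ for some $\sigma\in\Sigma$ and $y\in\mathcal K$, then $N(\eps)\ge c\eps^{-2}$.
\end{enumerate}
\end{theorem}

Both lower bounds are consequences of the following estimate.

\begin{theorem}\label{th:speed}
For every Markov game, every vector $g\ge0$, and all $t\in[0,T)$, $i\in\mathcal S$,
\[\Bigl|\frac{\partial}{\partial t}\Val^g(t,i)\Bigr|\le\frac{2}{T-t}\Bigl(\max_{j\in\mathcal S}g_j\cdot\sum_{j\in\mathcal S}g_j\Bigr)^{1/2}.\]
For each $d\ge2$, this statement fails if the factor $2$ is replaced by a number less than $1/e$.
\end{theorem}

Combining the first two theorems, we get the answer to our question.

\begin{corollary}
Under the assumption of Theorem~\ref{th:lower}\textup{(a)}, $N(\eps)$ has the exact order $\eps^{-n-1}$. For $n=1$, the same is true under the assumption of Theorem~\ref{th:lower}\textup{(b)}.
\end{corollary}

Sections~\ref{sect:two} and~\ref{sect:construction} contain the proof of Theorem~\ref{th:upper}. Section~\ref{sect:lower}, which is independent of them, contains the proofs of Theorems~\ref{th:lower} and~\ref{th:speed}.

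\section{Games with different costs and horizons}\label{sect:two}
In this section and the next one, we rescale time so that $T=1$, and we enlarge $M$ to a positive integer. The numbers $1,1/2,1/4,\ldots$ are called dyadic.

Suppose that the second player acts as if the cost and the horizon were $(\sigma,\theta)$, while the first player acts as if they were $(\sigma',\theta')$. We look for a position that is acceptable to both of them. This is easy when the first player's horizon is the shorter one.

\begin{lemma}\label{lm:short}
Let $\sigma,\sigma'\in\Sigma$, $0\le\theta'\le\theta\le1$, $y\in\mathcal K$ and $\eps>0$. Then there exists a point $z$ such that $|z-y|\le M$ and
\[\sigma(z)\ge W^\sigma(\theta,y)-\eps,\qquad\sigma'(z)\le W^{\sigma'}(\theta',y)+\eps.\]
\end{lemma}
\begin{proof}
Take a strategy that is $\eps$-optimal for $(\sigma',\theta')$. Against it, the second player has a control for which $\sigma(Y(s))\ge W^\sigma(\theta,y)-\eps$ for all $s\in[0,\theta]$. Let $z$ be a point of the arc $Y([0,\theta'])$ at which $\sigma'$ is minimal.
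\end{proof}

In the opposite case, we use the walls of a cubic partition. For a dyadic $r$, let $\Gamma_r$ be the set of points of $\mathcal K$ that have at least one coordinate in $r\mathbb Z$. This set is closed and contains the boundary of $\mathcal K$. Until a continuous path issued from $y\in\mathcal K$ meets $\Gamma_r$, it stays in $\mathcal K$ and within the distance $\sqrt n\,r$ from $y$. The proof of the next lemma uses a dilation of time, in the spirit of the homogeneity argument of~\cite{BenilanCrandall}.

\begin{lemma}\label{lm:long}
Let $\sigma,\sigma'\in\Sigma$, $0<\theta<\theta'\le1$, $y\in\mathcal K$, $\eps>0$, and let $r$ be dyadic. Put
\[\Delta\triangleq\theta'-\theta,\qquad\eps'\triangleq\eps+\sqrt n\,e^{2L}\,r\Delta/\theta.\]
Then at least one of the following statements holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item there exists $z\in\mathcal K$ such that
\[\sigma(z)\ge W^\sigma(\theta,y)-\eps,\qquad\sigma'(z)\le W^{\sigma'}(\theta',y)+\eps';\]
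\item there exist $w\in\Gamma_r$ and $t\in[0,\theta]$ such that
\[W^\sigma(t,w)\ge W^\sigma(\theta,y)-\eps,\qquad W^{\sigma'}(t+\Delta,w)\le W^{\sigma'}(\theta',y)+\eps'.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let a strategy $\alpha'$ guarantee the result $c'\triangleq W^{\sigma'}(\theta',y)+\eps$ for $(\sigma',\theta')$. Put $\kappa\triangleq\theta'/\theta$. Given a control $b$, set
\[b'(s)\triangleq b(s/\kappa),\qquad\alpha[b](s)\triangleq\alpha'[b'](\kappa s).\]
The map $\alpha$ is nonanticipating. Let $Y$ and $Y'$ be the trajectories issued from $y$ and generated by $(\alpha[b],b)$ and $(\alpha'[b'],b')$ respectively. The function $Z(s)\triangleq Y'(\kappa s)$ satisfies $\dot Z=\kappa f(Z,\alpha[b],b)$. Therefore,
\[Z(s)-Y(s)=(\kappa-1)(Y(s)-y)+\kappa\int_0^s\bigl[f(Z,\alpha[b],b)-f(Y,\alpha[b],b)\bigr]ds'.\]
Let $s_*$ be the first time in $[0,\theta]$ at which $Y$ meets $\Gamma_r$, and let $s_*=\theta$ if there is no such time. Since $\kappa-1=\Delta/\theta$ and $\kappa\theta\le1$, Gronwall's inequality gives
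\begin{equation}\label{eq:ZY}
|Z(s)-Y(s)|\le\sqrt n\,e^{L}\,r\Delta/\theta,\qquad s\in[0,s_*].
\end{equation}

Consider the strategy that follows $\alpha$ up to time $s_*$ and then switches to a strategy that is $\eps/2$-optimal for $(\sigma,\theta-s_*)$ from the position $Y(s_*)$. It is nonanticipating because $s_*$ is a hitting time of a closed set. Against it, some control $b$ gives an outcome of at least $W^\sigma(\theta,y)-\eps/2$. We fix this control. Then
\begin{equation}\label{eq:second_ok}
\min_{s\in[0,s_*]}\sigma(Y(s))\ge W^\sigma(\theta,y)-\eps,\qquad W^\sigma(\theta-s_*,Y(s_*))\ge W^\sigma(\theta,y)-\eps.
\end{equation}

If $\sigma'(Z(s))\le c'$ for some $s\le s_*$, then~\eqref{eq:ZY} and~\eqref{eq:second_ok} give statement (i) with $z=Y(s)$.

Otherwise, the strategy $\alpha'$ has not achieved the result $c'$ by the time $\kappa s_*$. Hence $s_*<\theta$, and $w\triangleq Y(s_*)$ lies in $\Gamma_r$. Put $t\triangleq\theta-s_*$. However the control $b'$ is continued after the time $\kappa s_*$, the strategy $\alpha'$ achieves the result $c'$ in the remaining time $\kappa t$. Thus, $W^{\sigma'}(\kappa t,Z(s_*))\le c'$. Since $\kappa t\le t+\Delta\le1$, statement (ii) follows from~\eqref{eq:W_Lip}, \eqref{eq:ZY} and~\eqref{eq:second_ok}.
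\end{proof}

\section{Construction of the approximating game}\label{sect:construction}
Let $\eps$ be dyadic. In this section, $C$ stands for various constants that depend only on $n$, $M$ and $L$. It suffices to construct a $C\eps$-approximation with finite control sets, at most $C\eps^{-n-1}$ states and rates at most $C\eps^{-2}$.

Put $\mathbb G\triangleq\eps\mathbb Z^n$ and $\mathcal K'\triangleq[-M,M+1]^n$. The game has three kinds of states.
\begin{itemize}
\item There is one \emph{terminal state} located at each point of $\mathbb G\cap\mathcal K'$.
\item There is one \emph{initial state} located at each point of $\mathbb G\cap\mathcal K$.
\item For each pair of dyadic numbers $\Theta,D$ with $\eps\le D\le\Theta\le1$, put
\begin{equation}\label{eq:parameters}
r\triangleq\frac{\eps\Theta}{D},\qquad\delta\triangleq\frac{\eps^{1/2}D^{3/2}}{16\,\Theta},\qquad K\triangleq\lceil\Theta/\delta\rceil.
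\end{equation}
For each $w\in\mathbb G\cap\Gamma_r$, there are \emph{clock states} $(\Theta,D,w,k)$, $k=-K,\ldots,K$. All of them are located at $w$.
\end{itemize}
Notice that $r$ is dyadic, $r\ge\eps$, and $\eps^2/16\le\delta\le D/16$. A clock of the type $(\Theta,D)$ will serve to distinguish two horizons that do not exceed $\Theta$ and differ by about $D$.

\begin{lemma}\label{lm:count}
The number of states does not exceed $C\eps^{-n-1}$.
\end{lemma}
\begin{proof}
There are at most $C\eps^{-n}$ terminal and initial states. For given $\Theta$ and $D$, the set $\mathbb G\cap\Gamma_r$ has at most $n2^n\eps^{1-n}/r=n2^n\eps^{-n}D/\Theta$ points, and
\[2K+1\le3\Theta/\delta=48\,\Theta^2\eps^{-1/2}D^{-3/2}.\]
So, the number of clock states of this type is at most $C\eps^{-n-1/2}\,\Theta D^{-1/2}$. The sum of all dyadic $\Theta$ equals $2$, and the sum of $D^{-1/2}$ over dyadic $D\ge\eps$ is at most $4\eps^{-1/2}$.
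\end{proof}

Next, we define the controls. By the Arzel\`a--Ascoli theorem, there is a finite set $\Sigma_0\subset\Sigma$ such that every function from $\Sigma$, after adding a constant, differs on $\mathcal K'$ by at most $\eps$ from an element of $\Sigma_0$. The elements of
\[\Omega\triangleq\Sigma_0\times\{0,\eps,2\eps,\ldots,1\}\]
are called \emph{announcements}. They can be regarded as claims about the cost and the remaining time. We write $\omega'=(\sigma',\theta')$ for an announcement of the first player and $\omega=(\sigma,\theta)$ for an announcement of the second one. Let $U\triangleq\Omega\cup\{\mathrm{wait}\}$, and let $V$ be the set of all maps from $\Omega$ to $\Omega$.

For each nonterminal state $i$ and each pair of announcements, we will specify a target state $J_i(\omega,\omega')$. The transitions are as follows.
\begin{itemize}
\item Terminal states are absorbing.
\item If $u=\omega'\in\Omega$, then a nonterminal state $i$ jumps to $J_i(v(\omega'),\omega')$ with the rate $\Lambda\triangleq\eps^{-2}$. If $u=\mathrm{wait}$, there is no such jump.
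\item Independently of the controls, a clock state $i=(\Theta,D,w,k)$ with $k<K$ jumps to $i^+\triangleq(\Theta,D,w,k+1)$ with the rate $q_i\triangleq1/\delta$. For all other states, we put $q_i\triangleq0$ and $i^+\triangleq i$.
\end{itemize}
The total rate out of any state is at most $17\eps^{-2}$. For a nonterminal state $i$, we have
\begin{equation}\label{eq:H}
H_i(x)=q_i(x_{i^+}-x_i)+\Lambda\min\{0,F_i(x)-x_i\},\qquad F_i(x)\triangleq\min_{\omega'\in\Omega}\max_{\omega\in\Omega}x_{J_i(\omega,\omega')}.
\end{equation}
Condition~\eqref{eq:Isaacs} holds, because $V$ contains a map that assigns a maximizing $\omega$ to every $\omega'$. As in the lattice proof of the Stone--Weierstrass theorem~\cite{Stone}, we will estimate $F_i$ by means of the inequalities
\begin{equation}\label{eq:lattice}
\min_{\omega'\in\Omega}x_{J_i(\omega_1,\omega')}\le F_i(x)\le\max_{\omega\in\Omega}x_{J_i(\omega,\omega_2)},\qquad\omega_1,\omega_2\in\Omega.
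\end{equation}

First, we specify the targets of a clock state $i=(\Theta,D,w,k)$. Let $[s]_\Theta$ be the point of $[0,\Theta]$ nearest to $s\in\R$. Put $t_k\triangleq[2k\delta]_\Theta$. Thus, the clock runs at double speed, which will provide a margin against its fluctuations. Apply Lemma~\ref{lm:short} to the announced costs $\sigma,\sigma'$ at the point $w$ with both horizons equal to $t_k$, and round the resulting point to the grid. We obtain $z\in\mathbb G\cap\mathcal K'$ such that
\begin{equation}\label{eq:clock_target}
\sigma(z)\ge W^\sigma(t_k,w)-\eta,\qquad\sigma'(z)\le W^{\sigma'}(t_k,w)+\eta,\qquad\eta\triangleq(1+\sqrt n)\eps.
\end{equation}
Let $J_i(\omega,\omega')$ be the terminal state located at $z$.

For $\sigma\in\Sigma$, denote by $x^\sigma$ the solution of~\eqref{eq:ode} with $g_i=\sigma(y_i)$. The equations for the terminal and clock states form a closed subsystem, so these coordinates of $x^\sigma$ are already determined. For the terminal state located at $z$, the coordinate is identically equal to $\sigma(z)$.

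\begin{lemma}\label{lm:clock}
Let $\sigma\in\Sigma_0$ and $i=(\Theta,D,w,k)$. Put
\[\psi^\sigma_k(s)\triangleq\E\,W^\sigma\bigl([2\delta(k+\pi_s)]_\Theta,w\bigr),\]
where $\pi_s$ is a Poisson random variable with the mean $s/\delta$. Then
\[x_i^\sigma(s)\ge\psi_k^\sigma(s)-C\eps\ \text{ for }s\ge0,\qquad x_i^\sigma(s)\le\psi_k^\sigma(s)+C\eps\ \text{ for }s\ge\eps.\]
\end{lemma}
\begin{proof}
We fix $\sigma$, $\Theta$, $D$, $w$ and label the states of the clock by $k$. The numbers $W_k\triangleq W^\sigma(t_k,w)$ satisfy
\[\sigma(w)-M\le W_k\le\sigma(w),\qquad0\le W_k-W_{k+1}\le2M\delta,\]
and $W_k=W_K$ for $k\ge K$. Hence
\begin{equation}\label{eq:psi}
\dot\psi_k=q_k(\psi_{k+1}-\psi_k)\in[-2M,0],\qquad\psi_k(0)=W_k.
\end{equation}
The quantity $c_k\triangleq F_k(x^\sigma(s))$ does not depend on $s$. Using~\eqref{eq:lattice} with $\omega_1=\omega_2=(\sigma,0)$ and~\eqref{eq:clock_target}, we get $|c_k-W_k|\le\eta$. The coordinates of the clock solve the quasimonotone system
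\begin{equation}\label{eq:clock_ode}
\dot x_k=\min\bigl\{0,\ q_k(x_{k+1}-x_k)+\Lambda\min\{0,c_k-x_k\}\bigr\},\qquad x_k(0)=\sigma(w).
\end{equation}
Since $\psi_k-\eta\le W_k-\eta\le c_k$, the functions $\psi_k-\eta$ solve the same equations with smaller initial values. This proves the first inequality.

Further, \eqref{eq:clock_ode} implies that
\[\dot x_k\le q_k(x_{k+1}-x_k)+\Lambda(c_k-x_k).\]
The functions $W_k+\eta+Me^{-\Lambda s}$ satisfy the opposite inequalities and are not less than $\sigma(w)$ at $s=0$. Therefore,
\[x_k(\eps)\le W_k+\eta+Me^{-1/\eps}\le W_k+\eta+M\eps.\]
System~\eqref{eq:clock_ode} also gives $\dot x_k\le q_k(x_{k+1}-x_k)$. Comparing this with~\eqref{eq:psi}, we conclude that, for $s\ge\eps$,
\[x_k(s)\le\psi_k(s-\eps)+\eta+M\eps\le\psi_k(s)+\eta+3M\eps.\qedhere\]
\end{proof}

The next statement provides the targets of the initial states.

\begin{proposition}\label{prop:target}
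For every $y\in\mathbb G\cap\mathcal K$ and all announcements $\omega=(\sigma,\theta)$, $\omega'=(\sigma',\theta')$, there exists a terminal or clock state $j$ such that
\begin{equation}\label{eq:target}
x_j^\sigma(\theta)\ge W^\sigma(\theta,y)-C\eps,\qquad x_j^{\sigma'}(\theta')\le W^{\sigma'}(\theta',y)+C\eps.
\end{equation}
\end{proposition}
\begin{proof}
If $\theta'\le\theta$, take a terminal state nearest to the point given by Lemma~\ref{lm:short}.

Now let $\Delta\triangleq\theta'-\theta>0$. Then $\Delta\ge\eps$. Choose dyadic numbers $\Theta$ and $D$ such that
\[\Theta/2<\theta'\le\Theta,\qquad D/2<\Delta\le D.\]
They satisfy $\eps\le D\le\Theta\le1$. Let $r$, $\delta$, $K$ be given by~\eqref{eq:parameters}. We claim that either a terminal state satisfies~\eqref{eq:target}, or there exist $w\in\mathbb G\cap\Gamma_r$ and $t\in[0,\theta]$ such that
\begin{equation}\label{eq:wall}
W^\sigma(t,w)\ge W^\sigma(\theta,y)-C\eps,\qquad W^{\sigma'}(t+\Delta,w)\le W^{\sigma'}(\theta',y)+C\eps.
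\end{equation}
There are two cases.
\begin{enumerate}
\item $\theta<\theta'/2$. Then $D\ge\Delta>\Theta/4$, so $r<4\eps$. Take $t=\theta$ and a point $w\in\mathbb G\cap\Gamma_r$ with $|w-y|\le4\eps$. Inequalities~\eqref{eq:wall} follow from~\eqref{eq:W_Lip}.
\item $\theta\ge\theta'/2$. Then $\theta>\Theta/4$, so $r\Delta/\theta\le4\eps$. We apply Lemma~\ref{lm:long}. If its statement (i) holds, a terminal state nearest to $z$ satisfies~\eqref{eq:target}. If statement (ii) holds, we obtain~\eqref{eq:wall}, since each point of $\Gamma_r$ lies within $\sqrt n\,\eps$ from $\mathbb G\cap\Gamma_r$.
\end{enumerate}

It remains to deduce~\eqref{eq:target} from~\eqref{eq:wall}. Let $k$ be the greatest integer such that $2k\delta\le t-2\theta-\Delta/2$. Since $2\delta\le D/8<\Delta/4$, we have
\begin{equation}\label{eq:margins}
2k\delta+2\theta\le t-\Delta/4,\qquad2k\delta+2\theta'\ge(t+\Delta)+\Delta/4.
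\end{equation}
Moreover, $0\ge2k\delta\ge-2\theta-\Delta\ge-2\Theta$. Hence $j\triangleq(\Theta,D,w,k)$ is a clock state.

Put $\xi_s\triangleq\delta\pi_s-s$. For $s\le\Theta$, the formula for the fourth central moment of the Poisson distribution gives
\[\E\xi_s^4=3\delta^2s^2+\delta^3s\le4\delta^2\Theta^2=\frac{\eps D^3}{64}\le\frac{\eps\Delta^3}{8}.\]
Consequently,
\begin{equation}\label{eq:tail}
\E\bigl(2|\xi_s|-\Delta/4\bigr)^+\le\frac{\E(2\xi_s)^4}{(\Delta/4)^3}\le128\,\eps.
\end{equation}
We have $2\delta(k+\pi_s)=2k\delta+2s+2\xi_s$. The functions $W^\sigma([\,\cdot\,]_\Theta,w)$ and $W^{\sigma'}([\,\cdot\,]_\Theta,w)$ are nonincreasing and $M$-Lipschitz, and the numbers $t$, $t+\Delta$ lie in $[0,\Theta]$. Thus, \eqref{eq:margins} and~\eqref{eq:tail} yield
\[\psi_k^\sigma(\theta)\ge W^\sigma(t,w)-128M\eps,\qquad\psi_k^{\sigma'}(\theta')\le W^{\sigma'}(t+\Delta,w)+128M\eps.\]
Since $\theta'\ge\eps$, Lemma~\ref{lm:clock} and~\eqref{eq:wall} give~\eqref{eq:target}.
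\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For the initial state $i$ located at $y$, let $J_i(\omega,\omega')$ be the state provided by Proposition~\ref{prop:target}. This completes the definition of the game. In view of Lemma~\ref{lm:count}, only the error remains to be estimated.

Let $\sigma\in\Sigma_0$ and $s\in[0,1]$. Denote by $\theta_-$ and $\theta_+$ the results of rounding $s$ down and up to a multiple of $\eps$. Since the coordinates of $x^\sigma$ do not increase, $x^\sigma(\theta_+)\le x^\sigma(s)\le x^\sigma(\theta_-)$. We apply~\eqref{eq:lattice} with $\omega_1=(\sigma,\theta_+)$ and $\omega_2=(\sigma,\theta_-)$. By~\eqref{eq:target} and~\eqref{eq:W_Lip},
\begin{equation}\label{eq:F_close}
|F_i(x^\sigma(s))-W^\sigma(s,y)|\le C_1\eps,
\end{equation}
where $C_1$ depends only on $n$, $M$ and $L$. The coordinate $x_i^\sigma$ solves the scalar problem
\[\dot\zeta=\Lambda\min\{0,F_i(x^\sigma(s))-\zeta\},\qquad\zeta(0)=W^\sigma(0,y).\]
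The derivative of $W^\sigma(\cdot,y)$ lies in $[-M,0]$ a.e. Hence, by~\eqref{eq:F_close}, $W^\sigma(\cdot,y)-C_1\eps$ is a subsolution of this problem, and $W^\sigma(\cdot,y)+C_1\eps+M/\Lambda$ is a supersolution. Therefore,
\[|x_i^\sigma(s)-W^\sigma(s,y)|\le C\eps,\qquad s\in[0,1].\]

Adding a constant to $\sigma$ shifts $x_i^\sigma(s)$ and $W^\sigma(s,y)$ by the same constant. Both quantities are $1$-Lipschitz functions of $\sigma$ in the uniform norm on $\mathcal K'$. For the first one, this follows from Lemma~\ref{lm:ode}; for the second one, from the fact that the trajectories stay in $\mathcal K'$. So, the last estimate extends to all $\sigma\in\Sigma$. Finally, let $\iota$ map each point of $\mathcal K$ to a nearest initial state. By~\eqref{eq:W_Lip} and Lemma~\ref{lm:ode}, we have obtained a $C\eps$-approximation.
\end{proof}

\begin{remark}
If the rates were allowed to depend on time, the clocks could be omitted, and $C\eps^{-n}$ states would suffice. For each $s\in\{0,\eps,\ldots,1\}$, choose a terminal target of an initial state by Lemma~\ref{lm:short} with both horizons equal to $s$. Let the jump to this target have the rate $\Lambda(1-|\theta-s|/\eps)^+$, where $\theta$ is the remaining time. Then~\eqref{eq:F_close} holds for the resulting time-dependent function $F_i$, and the end of the proof is unchanged. Thus, the additional power of $1/\eps$ is the price of time homogeneity.
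\end{remark}

\section{Rate-free estimate and lower bounds}\label{sect:lower}
Here $T>0$ is arbitrary again. We fix a Markov game, a vector $g\ge0$ and the solution $x$ of~\eqref{eq:ode}. Since zero is a solution of the same system, $0\le x(s)\le g$ for all $s\ge0$. Denote
\[R\triangleq\max_{j\in\mathcal S}g_j,\qquad\nu_i(s)\triangleq-\dot x_i(s)\ge0.\]
By Lemma~\ref{lm:ode}, for each $\ell\ge0$,
\begin{equation}\label{eq:shift}
s\mapsto\max_{i\in\mathcal S}\bigl(x_i(s)-x_i(s+\ell)\bigr)\quad\text{is nonincreasing}.
\end{equation}
Dividing by $\ell$ and letting $\ell\to0$, we see that $\max_i\nu_i(s)$ is nonincreasing too.

Fix $\theta>0$ and assume that $m\triangleq\max_i\nu_i(\theta)>0$. For $s\in[0,\theta]$ and $p\in(0,m)$, we can define
\[\gamma(s,p)\triangleq\min\{\nu_i(s)-p:\ i\in\mathcal S,\ \nu_i(s)\ge p\}.\]
The first lemma below says that, on average, the speeds $\nu_i(s)$ fill the interval $(0,m)$ densely. The second one says that their sum is then large.

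\begin{lemma}\label{lm:dense}
For every $p\in(0,m)$, $\ \int_0^\theta\gamma(s,p)\,ds\le R$.
\end{lemma}
\begin{proof}
We use a one-sided maximal function, as in the rising sun lemma of F.~Riesz:
\[\mu(s)\triangleq\max_{i\in\mathcal S}\max_{\ell\ge0}\bigl[x_i(s)-x_i(s+\ell)-p\ell\bigr].\]
The maximum is attained, since $x$ is bounded, and $0\le\mu\le R$. By~\eqref{eq:shift}, $\mu$ is nonincreasing. The inequality $p<m$ gives $\mu(\theta)>0$. Hence $\mu>0$ on $[0,\theta]$.

Let $\mu$ be differentiable at $s\in(0,\theta)$, and let the maximum at this point be attained at $(i,\ell)$. Then $\ell>0$. Put $t\triangleq s+\ell$. For $s'$ close to $s$,
\[\mu(s')\ge x_i(s')-x_i(t)-p(t-s'),\]
with equality at $s'=s$. Thus, $-\dot\mu(s)=\nu_i(s)-p$. The left-hand side is nonnegative, so $\nu_i(s)\ge p$ and $-\dot\mu(s)\ge\gamma(s,p)$. Since a monotone function is differentiable a.e., we obtain
\[\int_0^\theta\gamma(s,p)\,ds\le-\int_0^\theta\dot\mu(s)\,ds\le\mu(0)-\mu(\theta)\le R.\qedhere\]
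\end{proof}

\begin{lemma}\label{lm:sum}
For every $s\in[0,\theta]$,
\[\int_0^mp\,\gamma(s,p)\,dp\cdot\sum_{i\in\mathcal S}\nu_i(s)\ge\frac{m^4}{8}.\]
\end{lemma}
\begin{proof}
Let $p_1<\ldots<p_k=m$ be the distinct positive numbers among $\min\{\nu_i(s),m\}$, and let $p_0\triangleq0$. Then $\sum_i\nu_i(s)\ge\sum_jp_j$. For $p\in(p_{j-1},p_j)$, we have $\gamma(s,p)\ge p_j-p$. Therefore,
\[\int_0^mp\,\gamma(s,p)\,dp\ge\sum_{j=1}^k\frac{(p_j-p_{j-1})^2(p_j+2p_{j-1})}{6}.\]
Notice that
\[\frac{p_j(p_j+2p_{j-1})}{6}-\frac{(p_j+p_{j-1})^2}{8}=\frac{(p_j-p_{j-1})(p_j+3p_{j-1})}{24}\ge0.\]
By the Cauchy--Schwarz inequality, the square root of the product in the statement is at least
\[\sum_{j=1}^k(p_j-p_{j-1})\sqrt{\frac{p_j(p_j+2p_{j-1})}{6}}\ge\sum_{j=1}^k\frac{p_j^2-p_{j-1}^2}{\sqrt8}=\frac{m^2}{\sqrt8}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:speed}]
Take $\theta=T-t$. If $m=0$, there is nothing to prove. Otherwise, Lemma~\ref{lm:dense} and the bound $x\ge0$ give
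\[\int_0^\theta\!\!\int_0^mp\,\gamma(s,p)\,dp\,ds\le\frac{Rm^2}{2},\qquad\int_0^\theta\sum_{i\in\mathcal S}\nu_i(s)\,ds\le\sum_{i\in\mathcal S}g_i.\]
We take the square root in Lemma~\ref{lm:sum}, integrate over $[0,\theta]$ and apply the Cauchy--Schwarz inequality. This yields
\[\frac{\theta m^2}{\sqrt8}\le\Bigl(\frac{Rm^2}{2}\sum_{i\in\mathcal S}g_i\Bigr)^{1/2},\]
that is, $\theta m\le2(R\sum_ig_i)^{1/2}$. By Lemma~\ref{lm:ode}, this is the required estimate.

To prove the last statement, put $k\triangleq d-1$ and consider the uncontrolled chain that jumps from $i$ to $i+1$ with the rate $k/T$ for $i=1,\ldots,k$. Let $g_1=\ldots=g_k=1$ and $g_d=0$. Then $x_1(s)$ is the probability that a Poisson variable with the mean $ks/T$ is less than $k$. Since $k!\le e\sqrt k\,(k/e)^k$,
\[T|\dot x_1(T)|=\frac{k^{k+1}e^{-k}}{k!}\ge\frac{\sqrt k}{e}=\frac1e\Bigl(R\sum_{i\in\mathcal S}g_i\Bigr)^{1/2}.\qedhere\]
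\end{proof}

The states with $g_i=0$ do not contribute to the estimate of Theorem~\ref{th:speed}. This allows us to count the states located in a prescribed region.

\begin{lemma}\label{lm:local}
Let $\sigma\in\Sigma$, $0\le\sigma\le3\eps$, $y\in\mathcal K$, and let $\theta_0,\lambda>0$ satisfy $\theta_0+\lambda\eps\le T$. Assume that
\[W^\sigma(\theta_0,y)=3\eps,\qquad W^\sigma(\theta_0+\lambda\eps,y)=0.\]
Then every $\eps$-approximation has at least $(\theta_0/(6\lambda\eps))^2$ states $i$ with $\sigma(y_i)>0$.
\end{lemma}
\begin{proof}
Let $d'$ be the number of such states, and let $g_i=\sigma(y_i)$. By Definition~\ref{def:approx}, the coordinate $x_{\iota(y)}$ decreases by at least $\eps$ on $[\theta_0,\theta_0+\lambda\eps]$. So, its speed is at least $1/\lambda$ at some point of this interval. Theorem~\ref{th:speed} gives $\theta_0/\lambda\le2(3\eps\cdot3\eps d')^{1/2}=6\eps\sqrt{d'}$.
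\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Choose a closed ball in $\mathcal K$, with a center $y_*$ and a radius $\rho>0$, a unit vector $\mathbf e$ and a number $c_0>0$ such that, on this ball, $f$ does not depend on the controls and $\langle f,\mathbf e\rangle\ge c_0$. Put
\[\theta_0\triangleq\min\Bigl\{\frac T2,\frac{\rho}{4M}\Bigr\},\qquad\mathcal P\triangleq\{y:\ |y-y_*|\le\rho/2,\ \langle y-y_*,\mathbf e\rangle=0\}.\]
For $y\in\mathcal P$, the trajectory $Y(s;y)$ stays in the ball for $s\in[0,2\theta_0]$ and does not depend on the controls. Define
\[\sigma_y(z)\triangleq\bigl(3\eps-\operatorname{dist}(z,Y([0,\theta_0];y))\bigr)^+.\]
Clearly, $W^{\sigma_y}(\theta_0,y)=3\eps$. Let $\lambda\triangleq3/c_0$, and let $\eps$ be so small that $\lambda\eps\le\theta_0$. The projection of $Y(\theta_0+\lambda\eps;y)$ on $\mathbf e$ exceeds that of any point of $Y([0,\theta_0];y)$ by at least $3\eps$. Hence $W^{\sigma_y}(\theta_0+\lambda\eps,y)=0$. By Lemma~\ref{lm:local}, at least $(\theta_0/(6\lambda\eps))^2$ states are located in the tube $\{\sigma_y>0\}$.

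Suppose that the tubes of two points $y,y'\in\mathcal P$ intersect. Then $|Y(s;y)-Y(s';y')|<6\eps$ for some $s,s'\in[0,\theta_0]$, and we may assume that $s\ge s'$. Gronwall's inequality in reversed time gives
\[|Y(s-s';y)-y'|\le6e^{LT}\eps.\]
Projecting on $\mathbf e$, we obtain $c_0(s-s')\le6e^{LT}\eps$. Therefore,
\[|y-y'|\le6e^{LT}(1+M/c_0)\eps.\]
The $(n-1)$-dimensional disk $\mathcal P$ contains at least $c_1\eps^{1-n}$ points whose pairwise distances exceed this number, where $c_1>0$ does not depend on $\eps$. Their tubes are disjoint. Summing over them, we get
\[N(\eps)\ge c_1\bigl(\theta_0/(6\lambda)\bigr)^2\eps^{-n-1}.\]

(b) The function $W^\sigma(\cdot,y)$ is Lipschitz continuous, nonincreasing and not constant. So, it has a derivative $-c_0<0$ at some point $\theta_0\in(0,T)$. Put $\lambda\triangleq6/c_0$. For small $\eps$, we have $\theta_0+\lambda\eps\le T$ and
\[W^\sigma(\theta_0+\lambda\eps,y)\le W^\sigma(\theta_0,y)-3\eps.\]
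Let $\chi(\zeta)\triangleq\min\{3\eps,(\zeta-W^\sigma(\theta_0,y)+3\eps)^+\}$. This function is nondecreasing and $1$-Lipschitz. Hence $\chi\circ\sigma\in\Sigma$, and $\chi$ commutes with the infimum, the supremum and the minimum in the definition of $W^\sigma$. Thus, $W^{\chi\circ\sigma}=\chi\circ W^\sigma$. Lemma~\ref{lm:local} applied to $\chi\circ\sigma$ gives $N(\eps)\ge(\theta_0/(6\lambda))^2\eps^{-2}$.
\end{proof}

\end{document}
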